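\documentclass[11pt,letterpaper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{fact}{Fact}[section]

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Rev}{\mathrm{Rev}}
\newcommand{\OPT}{\mathsf{OPT}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\eps}{\varepsilon}

\title{The Limits of Robust Auctions with a Single Order Statistic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A seller of one item faces $n$ independent bidders and knows only the distribution of the $k$-th highest value. Tang and Wang showed that, for $k=n$, Myerson's auction for the consistent i.i.d.\ distribution guarantees the full i.i.d.\ optimal revenue. For $k=2$, they showed that second-price auctions with a reserve guarantee a $2-\sqrt2\approx0.586$ fraction of the optimal worst-case revenue. We show how far these results extend, for dominant-strategy mechanisms and without regularity, when the i.i.d.\ distribution has a finite mean.

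For $k\ge3$, Myerson's auction remains exactly optimal if an i.i.d.\ bidder clears its reserve with probability at most $(k-2)/(n-1)$. This threshold cannot be raised above $(k+1)/(n+1)$. Over all distributions, the largest fraction of the i.i.d.\ optimum that every mechanism must lose is $1/k-1/n+O(1/k^2)$. For $k=2$, the approximation ratio of Myerson's auction, in the worst case over $n$ and the distribution, is exactly $\sqrt{14}/6\approx0.624$. The corresponding ratio of the second-price auction with its best reserve is at most $0.61$, and it tends to $1/2$ as $k$ grows.
\end{abstract}

\section{Introduction}

Auction records often retain one number per sale, such as the clearing price. Tang and Wang~\cite{TW} model a seller who learns from such records the distribution $G$ of the $k$-th highest of $n$ independent values. The bidders may be heterogeneous, and a mechanism is judged by its lowest expected revenue among the markets that produce $G$. Exactly one of these markets is i.i.d.; we call it the \emph{fitted market}. Their results support two simple practices, whose limits are the subject of this paper.

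\paragraph{Designing for the Fitted Market.}
The seller can treat the fitted market as the truth and run Myerson's auction~\cite{Myerson} for it. Tang and Wang prove that this loses nothing when $k=n$, and they give a three-bidder example with $k=2$ in which it fails. These results do not say how large the failure can be. Nor do they say whether ironing can be used safely at an intermediate $k$, or how much of the loss a different mechanism could recover.

\paragraph{Optimizing Only the Reserve.}
The seller can instead keep the second-price format and tune its reserve. This is robustly optimal when the fitted distribution is regular above the reserve. Without regularity, Tang and Wang prove a ratio of $2-\sqrt2$ for $k=2$. They ask for the tight ratio and for its extension to larger $k$.

\subsection{Main Results}

All mechanisms are dominant-strategy incentive compatible and ex-post individually rational, and the fitted distribution has a finite positive mean. By \emph{Myerson's auction} we mean the optimal auction for the fitted market with uniformly random tie-breaking. Let $q$ be the probability that a fitted bidder clears its reserve.

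\begin{theorem}[Informal]
For $k\ge3$, Myerson's auction is robustly optimal and guarantees the fitted optimal revenue whenever $q\le(k-2)/(n-1)$. For every $q$ strictly between $(k+1)/(n+1)$ and $1$, both conclusions fail for some distribution.
\end{theorem}

Ironing is therefore safe until the expected number $nq$ of bidders above the reserve reaches about $k$. The two bounds locate this transition to within three bidders.

\begin{theorem}[Informal]
For $3\le k\le n$, Myerson's auction loses at most a $\frac1{k-2}-\frac1n$ fraction of the fitted optimal revenue. There are two-point distributions on which the worst-case loss of every mechanism is at least $\frac1{k+5}-\frac1n$, up to an arbitrarily small error.
\end{theorem}

In the lower bound, each market that we use has, in the limit, the same optimal revenue as the fitted market. The loss arises only because the seller cannot tell these markets apart.

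\begin{theorem}[Informal]
Measure each auction against the optimal worst-case revenue, in the worst case over $n$ and $G$. For $k=2$, the ratio of Myerson's auction is exactly $\sqrt{14}/6\approx0.624$, and that of the second-price auction with its best reserve is at most $0.61$. For every $k\ge2$, the latter ratio lies between $\frac12$ and $\frac12+\frac1{4k}$.
\end{theorem}

Thus the constant $2-\sqrt2$ cannot be improved by more than $0.025$, and it fails for every $k\ge3$. Although Myerson's auction can be worse than the second-price auction on a particular $G$, it has the better worst-case ratio. We also show that $2-\sqrt2$ is exactly the best constant obtainable by bounding the robust optimum through a single market, as in~\cite{TW}. We do not determine the exact ratio of the second-price auction.

\subsection{Literature Review}

\paragraph{Robust auctions with order statistics.}
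The closest work is~\cite{TW}. We take from it the model, the comparison of individual order statistics, and the reduction of Myerson's revenue to events involving two thresholds. Bachrach et al.~\cite{BCTYZ} solve robust problems in which expectations of order statistics are known and values are i.i.d.\ or arbitrarily correlated. As in their worst-case distributions, vanishing virtual values drive our lower bound.

\paragraph{Anonymous and simple auctions.}
For i.i.d.\ bidders, an anonymous reserve obtains half of the optimal revenue~\cite{CHMS,Hartline}; see~\cite{JLTX} for related gaps. Together with~\cite{TW}, this gives a robust guarantee of $1/2$. We know of no better earlier guarantee for $3\le k<n$ without regularity. Our examples adapt the standard tight instance for this bound, which has a common low value and a rare high value~\cite{Hartline,RS}. Tzamos and Wilkens~\cite{TzW} analyze anonymous auctions through the correlated prior obtained by permuting the bidders. Our lower bound also randomizes the number of bidders who are sure to be present.

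\paragraph{Sums of independent trials.}
Pairwise equalization of success probabilities is a classical method~\cite{Hoeffding} and is also used in~\cite{TW}. We apply it with the second factorial moment held fixed, and combine it with an inequality of D\"umbgen and Wellner~\cite{DW}.

\section{Preliminaries}

Fix $2\le k\le n$. Values are nonnegative and drawn from a product distribution $\bF$. Let $\Pi_k(G)$ be the set of product distributions whose $k$-th highest value has distribution $G$, and let $F^n$ be its unique i.i.d.\ member. We assume throughout that $F$ has a finite positive mean. Mechanisms may be randomized, with incentives and participation evaluated in expectation over their own randomness. Write $\OPT(\bF)$ for the optimal revenue when $\bF$ is known, and define
\[
\cR_k(G):=\sup_{\mathcal M}\inf_{\bF\in\Pi_k(G)}\Rev(\mathcal M,\bF)\ \le\ \OPT(F^n).
\]

For $\bx\in[0,1]^n$, let $T_j(\bx)$ be the probability of at least $j$ successes in independent trials with success probabilities $x_1,\dots,x_n$. A scalar argument stands for a constant vector. Vector inequalities are coordinatewise.

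Let $e_2(\bx):=\sum_{i<j}x_ix_j$, so that $2e_2(\bx)=(\sum_ix_i)^2-\|\bx\|_2^2$. We use the reverse Cauchy--Schwarz inequality (Acz\'el's inequality) in the following form. If $\bx\ge\mathbf 0$ and $\|\bd\|_2\le u$, then
\begin{equation}\label{eq:aczel}
\sum_i(u-d_i)x_i\ \ge\ u\sum_ix_i-\|\bd\|_2\|\bx\|_2\ \ge\ \sqrt{u^2-\|\bd\|_2^2}\,\sqrt{2e_2(\bx)}.
\end{equation}

\subsection{Mechanisms}

\paragraph{Second-Price Auction.}
Let $\mathsf{SPA}(p)$ be the second-price auction with reserve $p$, and let $\cS_k(G)$ be the supremum over $p$ of its worst-case revenue on $\Pi_k(G)$.

\begin{fact}[{\cite[Lemma 5.1 and Theorem 5.1]{TW}}]\label{fact:tw}
If $T_k(\bx)=T_k(y)$ for a scalar $y$, then $T_j(\bx)\ge T_j(y)$ for all $j\le k$. Moreover, $\cS_k(G)=\sup_p\Rev(\mathsf{SPA}(p),F^n)$.
\end{fact}

\paragraph{Myerson's Auction.}
We use the implementation in~\cite[Section 4]{TW}. The \emph{score} $\bar\varphi$ is the ironed virtual value of $F$. A bid outside the support is rounded down to the support, and a bid below the support has score $-\infty$. The highest nonnegative score wins, a uniformly random ordering of the bidders breaks ties, and the winner pays her critical bid. This auction earns $\OPT(F^n)$ on $F^n$. Let $\cY_k(G)$ be its worst-case revenue on $\Pi_k(G)$, and let $q:=\P_{v\sim F}[\bar\varphi(v)\ge0]$.

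For $\mathbf 0\le\bb\le\ba\le\mathbf 1$, give bidder $i$ an independent \emph{label} $0$, $1$, or $2$, with probabilities $1-a_i$, $a_i-b_i$, and $b_i$. Let $Q(\ba,\bb)$ be the probability that, in a uniformly random ordering, some label $2$ comes after another nonzero label. Raising labels preserves this event, so $Q$ is nondecreasing in both arguments.

The labels can be generated from two independent random sets. The set $J$ contains each $i$ independently with probability $b_i$. The set $K$ does so with probability $(a_i-b_i)/(1-b_i)$, read as $1$ if $b_i=1$. Members of $J$ get label $2$, and members of $K\setminus J$ get label $1$. Then
\begin{equation}\label{eq:Q}
Q(\ba,\bb)=T_2(\bb)+\sum_i\P[J=\{i\}]\;\E\Bigl[1-\frac1{|K\cup\{i\}|}\Bigr].
\end{equation}
The next fact is the argument of~\cite[Theorem 4.1]{TW}, stated for general $k$.

\begin{fact}\label{fact:reduction}
Let $\rho\in[0,1]$. Suppose that $Q(\ba,\bb)\ge\rho\,Q(a,b)$ whenever
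\begin{equation}\label{eq:match}
\bb\le\ba,\qquad b\le a\le q,\qquad T_k(\ba)=T_k(a),\qquad T_k(\bb)=T_k(b).
\end{equation}
Then $\cY_k(G)\ge\rho\,\OPT(F^n)$.
\end{fact}

\begin{proof}
Revenue equals $\int_0^\infty\P[E_t]\,dt$, where $E_t$ is the event that there is a winner who would lose by bidding $t$. Fix $\bF\in\Pi_k(G)$. If $\bar\varphi(t)<0$, then $E_t$ is the event of a sale, which by Fact~\ref{fact:tw} is at least as likely under $\bF$ as under $F^n$. Otherwise, label a bidder $0$, $1$, or $2$ when her score is less than, equal to, or greater than $\bar\varphi(t)$. The probabilities of $E_t$ under $\bF$ and $F^n$ are then of the form $Q(\ba,\bb)$ and $Q(a,b)$. The parameters satisfy~\eqref{eq:match}, because scores are nondecreasing and both markets produce $G$.
\end{proof}

\subsection{A Three-Point Family}\label{sec:family}

All our examples use the following fitted distribution. Fix $q\in(0,1]$ and $\ell>1/q$. For small $\eps>0$, let $F$ take the values $H:=1/\eps$, $\ell$, and $0$ with probabilities $\eps$, $q-\eps$, and $1-q$. Limits are taken as $\eps\to0$ with the other parameters fixed.

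The scores of $H$ and $\ell$ are $H$ and $(\ell q-1)/(q-\eps)\in(0,H)$, and the score of $0$ is negative. Hence $q$ is the probability of clearing the reserve, and
\begin{equation}\label{eq:family}
\OPT(F^n)\to n+(\ell-1/q)\,T_1(q),\qquad \cR_k(G)\ge H\,T_1(\eps)\to n.
\end{equation}
The second bound follows from Fact~\ref{fact:tw} by posting the price $H$. On a product distribution over $\{0,\ell,H\}^n$ with $a_i=\P[v_i\ge\ell]$ and $b_i=\P[v_i=H]$, Myerson's auction earns
\begin{equation}\label{eq:family-rev}
\ell\,T_1(\ba)+(H-\ell)\,Q(\ba,\bb).
\end{equation}
Finally, fix any mechanism and the bids of $i$'s rivals. By individual rationality and the incentive constraint from $H$ to $\ell$, her allocation $x_i$ and payment $t_i$ satisfy
\begin{equation}\label{eq:pay}
t_i(0)\le0,\qquad t_i(\ell)\le\ell\,x_i(\ell),\qquad t_i(H)\le H\,x_i(H)-(H-\ell)\,x_i(\ell).
\end{equation}

\section[General Order Statistic]{General Order Statistic: $k\ge3$}

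We first prove a guarantee for Myerson's auction. We then show that neither its range of exact optimality nor its largest loss can be improved substantially.

\begin{theorem}\label{thm:guarantee}
Let $3\le k\le n$ and $\tau:=(k-2)/(n-1)$. If $q\le\tau$, then
\[
\cY_k(G)=\cR_k(G)=\OPT(F^n).
\]
If $q>\tau$, then
\[
\frac{\cY_k(G)}{\OPT(F^n)}\ \ge\ \frac{n-1/\tau}{n-1/q}\ \ge\ 1-\frac1{k-2}+\frac1{n-1}.
\]
\end{theorem}

\subsection{A Second-Moment Comparison}

For $k<n$, constant vectors need not minimize $Q$ under the constraints~\eqref{eq:match}. We therefore pass through the mean
\[
M(\bx):=\Bigl(e_2(\bx)\big/\tbinom n2\Bigr)^{1/2}.
\]
Taking $\bd=\mathbf y\ge\mathbf 0$ and $u=\sum_iy_i$ in~\eqref{eq:aczel} gives the classical inequality $M(\bx+\mathbf y)\ge M(\bx)+M(\mathbf y)$. Since $M$ is homogeneous, it is concave.

To \emph{equalize} coordinates $1$ and $2$ of $\bx$, put $s:=\sum_{j\ge3}x_j$ and replace both by
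\begin{equation}\label{eq:equalize}
\sqrt{(x_1+s)(x_2+s)}-s.
\end{equation}
This preserves $x_1x_2+s(x_1+x_2)$, and hence $M(\bx)$. The new value lies between $x_1$ and $x_2$. By the AM--GM inequality, it is nondecreasing in $s$, and it is strictly below $(x_1+x_2)/2$ unless $x_1=x_2$.

\begin{lemma}\label{lem:comparison}
For all $\mathbf 0\le\bb\le\ba\le\mathbf 1$, we have $Q(\ba,\bb)\ge Q\bigl(M(\ba),M(\bb)\bigr)$.
\end{lemma}

Since $M$ is at least the geometric mean, this strengthens the two-threshold comparison of~\cite[Lemma 4.1]{TW}.

\begin{proof}
Define
\[
U(\bz,\bb):=1-\prod_i(1-b_i)-\sum_ib_i\prod_{j\ne i}(1-z_j),
\]
which is nondecreasing in $\bz$. If there is exactly one label $2$ and there are $m$ labels $1$, the label $2$ precedes all of them with probability $1/(m+1)=\int_0^1(1-t)^m\,dt$. Taking expectations gives
\begin{equation}\label{eq:integral}
Q(\ba,\bb)=\int_0^1U\bigl((1-t)\bb+t\ba,\ \bb\bigr)\,dt.
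\end{equation}
By~\eqref{eq:integral} and the concavity of $M$, it suffices to prove
\begin{equation}\label{eq:U}
U(\bz,\bb)\ge U\bigl(M(\bz),M(\bb)\bigr)\qquad\text{for }\mathbf 0\le\bb\le\bz\le\mathbf 1.
\end{equation}

Equalize coordinates $1$ and $2$ in both $\bb$ and $\bz$. Let $r:=\sum_{j\ge3}b_j$ and $s:=\sum_{j\ge3}z_j$. Since $r\le s$ and~\eqref{eq:equalize} is nondecreasing in all three arguments, the constraint $\bb\le\bz$ is preserved. For $i=1,2$, write $\beta_i:=b_i+r$ and $\zeta_i:=z_i+s$. Also set
\[
P:=\prod_{j\ge3}(1-b_j),\qquad Z:=\prod_{j\ge3}(1-z_j),\qquad W:=\sum_{i\ge3}b_i\prod_{j\ge3,\,j\ne i}(1-z_j).
\]
Then
\begin{align*}
U&=1-P(1-b_1)(1-b_2)-Z\bigl[b_1(1-z_2)+b_2(1-z_1)\bigr]-W(1-z_1)(1-z_2)\\
&=U_0+\bigl[P(1+r)-Z(1+s)\bigr](\beta_1+\beta_2)+\bigl[W(1+s)-Zr\bigr](\zeta_1+\zeta_2)+Z(\beta_1\zeta_2+\beta_2\zeta_1),
\end{align*}
where $U_0$ depends on the first two coordinates only through the preserved products $\beta_1\beta_2$ and $\zeta_1\zeta_2$.

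All three coefficients are nonnegative. For the first, the function $(1+\sum_jx_j)\prod_j(1-x_j)$ is nonincreasing in each $x_j\in[0,1]$. For the second, $W\ge Zr$. By AM--GM, equalization does not increase $\beta_1+\beta_2$, $\zeta_1+\zeta_2$, or $\beta_1\zeta_2+\beta_2\zeta_1$. It therefore does not increase $U$.

Now minimize $U$ over the compact set of pairs $\bb\le\bz$ with the given values of $M(\bb)$ and $M(\bz)$. Among the minimizers, take one with the least $\sum_i(b_i+z_i)$. If either vector were nonconstant, an equalization would give a minimizer with a smaller sum. Both are therefore constant, which proves~\eqref{eq:U}.
\end{proof}

It remains to recover $M$ from the observed tail probability. We use the following inequality of D\"umbgen and Wellner~\cite[proof of Proposition 1]{DW}. If a sum of independent Bernoulli variables has mean $s$ and probability mass function $(w_j)$, then
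\begin{equation}\label{eq:dw}
(j+1)\,w_{j+1}\le s\,w_j\qquad\text{for every integer }j\ge s.
\end{equation}
They assume that the success probabilities are below one; the general case follows by continuity.

\begin{lemma}\label{lem:tail}
If $0\le y\le\tau$ and $T_k(\bx)\ge T_k(y)$, then $M(\bx)\ge y$.
\end{lemma}

\begin{proof}
Since $T_k(y)$ is strictly increasing in $y$, it suffices to show that $M(\bx)=u\le\tau$ implies $T_k(\bx)\le T_k(u)$. Maximize $T_k$ subject to $M(\bx)=u$, and take a maximizer with the least sum $S:=\sum_ix_i$. Suppose that it is nonconstant. Relabel so that $x_1$ is its largest coordinate and $x_2<x_1$. As $x_1\ge S/n$,
\[
n(n-1)u^2=\sum_ix_i(S-x_i)\ \ge\ S(S-x_1)\ \ge\ \frac n{n-1}(S-x_1)^2.
\]
Hence $s:=\sum_{j\ge3}x_j\le(n-1)u\le k-2$.

Let $(w_j)$ be the distribution of the number of successes among trials $3,\dots,n$. Then
\[
T_k(\bx)=\sum_{j\ge k}w_j+w_{k-1}(x_1+x_2-x_1x_2)+w_{k-2}\,x_1x_2.
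\]
Equalization lowers $x_1+x_2$ by some $\delta>0$ and raises $x_1x_2$ by $s\delta$. It thus changes $T_k$ by $\delta\,[s\,w_{k-2}-(1+s)w_{k-1}]$. This is nonnegative by~\eqref{eq:dw} with $j=k-2$, because $1+s\le k-1$. We obtain a maximizer with a smaller sum, a contradiction.
\end{proof}

\subsection[Proof of the Guarantee]{Proof of Theorem~\ref{thm:guarantee}}

\begin{proof}
Take parameters satisfying~\eqref{eq:match}. If $a\le\tau$, Lemma~\ref{lem:tail} gives $M(\ba)\ge a$ and $M(\bb)\ge b$. Lemma~\ref{lem:comparison} then gives $Q(\ba,\bb)\ge Q(a,b)$. When $q\le\tau$ this covers all cases, and Fact~\ref{fact:reduction} proves the first assertion.

Now let $a>\tau$ and put $x:=\max\{b,\tau\}\le a$. We claim that $Q(\ba,\bb)\ge Q(x,b)$. If $b\le\tau$, then $M(\ba)\ge\tau$ and $M(\bb)\ge b$, so Lemma~\ref{lem:comparison} applies again. If $b>\tau$, then $Q(\ba,\bb)\ge T_2(\bb)\ge T_2(b)=Q(b,b)$ by Fact~\ref{fact:tw}.

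Next we compare $Q(x,b)$ with $Q(a,b)$. Conditioning on the position $j+1$ of the last label $2$ gives
\[
Q(a,b)=\sum_{j=1}^{n-1}b(1-b)^{n-1-j}\bigl(1-(1-a)^j\bigr).
\]
Let $C(y):=\sum_{j=1}^{n-1}\bigl(1-(1-y)^j\bigr)=n-\frac1y+\frac{(1-y)^n}y$. The sequences
\[
b(1-b)^{n-1-j}\qquad\text{and}\qquad\frac{1-(1-x)^j}{1-(1-a)^j}=\frac xa\cdot\frac{\sum_{i=0}^{j-1}(1-x)^i}{\sum_{i=0}^{j-1}(1-a)^i}
\]
are both nondecreasing in $j$. Chebyshev's sum inequality with weights $1-(1-a)^j$ yields
\[
Q(x,b)\ \ge\ \frac{C(x)}{C(a)}\,Q(a,b)\ \ge\ \frac{C(\tau)}{C(q)}\,Q(a,b).
\]
Finally, $C(q)-C(\tau)\le1/\tau-1/q$ and $C(q)\ge n-1/q>0$. Hence $C(\tau)/C(q)\ge(n-1/\tau)/(n-1/q)$, and Fact~\ref{fact:reduction} applies. The last inequality of the theorem follows from $q\le1$.
\end{proof}

\subsection{Sharpness of the Threshold}

\begin{theorem}\label{thm:threshold}
Let $2\le k<n$ and $\frac{k+1}{n+1}<q<1$. There is a three-point fitted distribution, under which a bidder clears the reserve with probability $q$, such that
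\[
\cY_k(G)<\cR_k(G)<\OPT(F^n).
\]
\end{theorem}

\begin{proof}
Use the family of Section~\ref{sec:family} with $1/q<\ell<(n+1)/(k+1)$. Define $\bF$ on $\{0,\ell,H\}^n$ by $b_i=\eps$ for all $i$, $a_i=1$ for $i<k$, and $a_i=\eps$ for $i>k$. As $a_k$ runs over $[\eps,1]$, the probability $T_k(\ba)$ runs from $O(\eps)$ to $1$. For small $\eps$ we can thus choose $a_k$ with $T_k(\ba)=T_k(q)$, so that $\bF\in\Pi_k(G)$.

Only the first $k$ bidders can have value $\ell$. By~\eqref{eq:Q} and~\eqref{eq:family-rev}, Myerson's auction earns at most
\[
\ell+k\Bigl(1-\frac1k\Bigr)+(n-k)\Bigl(1-\frac1{k+1}\Bigr)+O(\eps)=n+\ell-\frac{n+1}{k+1}+O(\eps)
\]
on $\bF$. By~\eqref{eq:family}, this is less than $\cR_k(G)$ for small $\eps$. Fix such an $\eps$.

For an allocation rule $x$ on $\{0,\ell,H\}^n$, let $\Lambda(x,\bF')$ be the expectation under $\bF'$ of the sum of the payment bounds~\eqref{eq:pay}. This is linear in $x$, and $\Pi_k(G)$ is closed under relabeling. Averaging over relabelings therefore gives
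\[
\cR_k(G)\le\max_x\,\min\{\Lambda(x,F^n),\Lambda(x,\bF)\},
\]
where $x$ ranges over the compact set of symmetric feasible allocation rules. Collecting terms gives $\Lambda(x,F^n)=\E\sum_i\max\{\bar\varphi(v_i),0\}\,x_i\le\OPT(F^n)$. Since $F^n$ has full support, equality forces a symmetric $x$ to split the item equally among the highest bidders whenever their bid is positive. In that case $\Lambda(x,\bF)$ is the revenue of Myerson's auction on $\bF$, which is below $\OPT(F^n)$. The minimum is thus below $\OPT(F^n)$ for every $x$, including a maximizer.
\end{proof}

\subsection{A Lower Bound for All Mechanisms}

\begin{theorem}\label{thm:loss}
For all $3\le k\le n$,
\[
\frac1{k+5}-\frac1n\ \le\ \sup_G\Bigl(1-\frac{\cR_k(G)}{\OPT(F^n)}\Bigr)\ \le\ \sup_G\Bigl(1-\frac{\cY_k(G)}{\OPT(F^n)}\Bigr)\ \le\ \frac1{k-2}-\frac1n.
\]
The lower bound holds even if $G$ is restricted to two-point distributions.
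\end{theorem}

\begin{proof}
The upper bound follows from Theorem~\ref{thm:guarantee}. For the lower bound we may assume $n>k+5$. Use the family of Section~\ref{sec:family} with
\[
q=1,\qquad\ell=1+\delta,\qquad\delta:=\frac{2(n-k)}{k+1}.
\]
Then $G$ is supported on $\{\ell,H\}$, and $\OPT(F^n)\to n+\delta$.

\smallskip\noindent\textit{Step 1: a family of consistent markets.}
For $K\subseteq[n]$ with $|K|\ge k$, define $\bF_K$ as follows. Every bidder has value $H$ with probability $\eps$. Otherwise, her value is $\ell$ if she belongs to $K$ and $0$ if she does not. The $k$-th highest value is $H$ with probability $T_k(\eps)$ and $\ell$ otherwise, so $\bF_K\in\Pi_k(G)$.

Fix a mechanism. For $i\in K$, let $x_i(K)$ be the allocation of $i$ when the members of $K$ bid $\ell$ and the others bid $0$. We apply~\eqref{eq:pay} under $\bF_K$. If nobody bids $H$, revenue is at most $\ell\sum_{i\in K}x_i(K)$. If only $i$ bids $H$, which has probability at most $\eps$, revenue is at most $H-(H-\ell)x_i(K\cup\{i\})+\ell$. The remaining profiles contribute at most $HT_2(\eps)=O(\eps)$. Thus, uniformly over mechanisms,
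\begin{equation}\label{eq:FK}
\Rev(\mathcal M,\bF_K)\ \le\ n+\delta\sum_{i\in K}x_i(K)-\sum_{i\notin K}x_i(K\cup\{i\})+O(\eps).
\end{equation}

\smallskip\noindent\textit{Step 2: a mixture that cancels the low-value revenue.}
Draw $K$ among the sets of size at least $k$, with probability $\mu(K)$ proportional to $\delta^{-|K|}$. Write $\mu_m:=\P[|K|=m]$. In the average of~\eqref{eq:FK}, the coefficient of $x_i(K)$ for $|K|>k$ is $\delta\mu(K)-\mu(K\setminus\{i\})=0$. For $|K|=k$ it is $\delta\mu(K)$, and $\sum_{i\in K}x_i(K)\le1$. Therefore
\[
\cR_k(G)\le n+\delta\mu_k+O(\eps).
\]

\smallskip\noindent\textit{Step 3: the size of the gap.}
For $k\le m<n$ we have $\mu_{m+1}/\mu_m=\frac{n-m}{(m+1)\delta}\le\frac12$, so $\E|K|\le k+1$. The function $m\mapsto\frac{n-m}{m+1}$ is convex and decreasing, and Jensen's inequality gives
\[
\delta(1-\mu_k)=\sum_{m=k}^n\mu_m\frac{n-m}{m+1}\ \ge\ \frac{n-k-1}{k+2}.
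\]
Since $n+\delta\le n(k+3)/(k+1)$, letting $\eps\to0$ shows that the first supremum is at least
\[
\frac{\delta(1-\mu_k)}{n+\delta}\ \ge\ \frac{n-k-1}n\cdot\frac{k+1}{(k+2)(k+3)}\ \ge\ \frac{n-k-1}{n(k+5)}\ \ge\ \frac1{k+5}-\frac1n.\qedhere
\]
\end{proof}

\paragraph{Discussion.}
A seller who knew $K$ could hold back one of its members, offer the price $H$ to everyone else, and then offer $\ell$ to that member. This earns $n-1+\ell$ in the limit, the same as the fitted optimum. Without knowing $K$, the seller cannot tell whether a bid of $\ell$ comes from a member of $K$ or from a high-value outsider who imitates one. Under our mixture, the rent conceded to such outsiders cancels the gain from serving low bids whenever more than $k$ of them are submitted.

\section[Second Order Statistic]{Second Order Statistic: $k=2$}

Theorem~\ref{thm:guarantee} does not cover the case in which the seller observes the second-highest value. Here we find the exact ratio of Myerson's auction and compare it with the second-price auction. Both arguments also give bounds for larger $k$.

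\subsection{The Exact Guarantee of Myerson's Auction}

\begin{theorem}\label{thm:exact}
Let $\gamma:=\sqrt{7/18}=\sqrt{14}/6$. For all $2\le k\le n$ and all $G$, we have $\cY_k(G)\ge\gamma\,\OPT(F^n)$. For $k=2$,
\[
\inf_{n,G}\frac{\cY_2(G)}{\OPT(F^n)}=\inf_{n,G}\frac{\cY_2(G)}{\cR_2(G)}=\gamma.
\]
\end{theorem}

The proof compares $Q(\ba,\bb)$ with the geometric mean of $T_2(\ba)$ and $T_2(\bb)$. We bound it from below for arbitrary vectors and from above for constant ones.

\begin{lemma}\label{lem:lower}
For all $\mathbf 0\le\bb\le\ba\le\mathbf 1$, we have $Q(\ba,\bb)^2\ge\frac79\,T_2(\ba)\,T_2(\bb)$.
\end{lemma}

\begin{proof}
By continuity, assume $0<b_i<a_i<1$. For the random sets in~\eqref{eq:Q}, let
\[
p_j:=\P[|J|=j],\qquad w_j:=\P[|K|=j],\qquad B:=T_2(\bb),\qquad D:=\P[|K|\ge2].
\]
Independence gives $\sum_{i<j}\P[J=\{i\}]\,\P[J=\{j\}]=p_0p_2$. By Newton's inequalities, $(j+1)p_{j+1}/p_j$ is nonincreasing in $j$. The same two statements hold for $K$ and $(w_j)$. Write~\eqref{eq:Q} as $Q=B+\Gamma$.

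\smallskip\noindent\textit{Step 1: $\Gamma\ge\gamma\sqrt{2Dp_0p_2}$.}
Let $\mathbf 1_I$ be the indicator vector of a set $I$. Associate with $K$ the pair
\[
(u,\bd):=\begin{cases}
(0,\mathbf 0)&\text{if }K=\emptyset,\\
(\frac12,\frac12\mathbf 1_K)&\text{if }|K|=1,\\
(\frac23,\frac16\mathbf 1_I)&\text{if }|K|\ge2,\text{ where $I$ consists of the two smallest elements of }K.
\end{cases}
\]
In each case $\|\bd\|_2\le u$, and $1-1/|K\cup\{i\}|\ge u-d_i$ for every $i$. Apply~\eqref{eq:aczel} to $(\E u,\E\bd)$ and $x_i=\P[J=\{i\}]$. This gives
\[
\Gamma\ge\sqrt{2\Delta p_0p_2},\qquad\text{where }\Delta:=(\E u)^2-\|\E\bd\|_2^2=\E[uu'-\bd\cdot\bd']
\]
and $(u',\bd')$ comes from an independent copy of $K$. The quantity $uu'-\bd\cdot\bd'$ is always nonnegative. It equals $\frac14$ for two distinct singletons. It is at least $\frac13-\frac1{12}=\frac14$ for a singleton and a larger set, and at least $\frac49-\frac2{36}=\frac7{18}$ for two larger sets. Hence
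\[
\Delta\ge\tfrac12w_0w_2+\tfrac12w_1D+\tfrac7{18}D^2.
\]
As $w_0+w_1+D=1$, the desired bound $\Delta\ge\frac7{18}D$ follows from
\begin{equation}\label{eq:w}
2w_0w_2+2w_1D\ \ge\ 7w_0(D-w_2).
\end{equation}
If $w_1\ge6w_0$, then~\eqref{eq:w} is immediate. Otherwise, Newton's inequalities give $w_0w_{j+1}\le w_1w_j/(j+1)$, and so
\[
7w_0(D-w_2)\le\tfrac73w_1w_2+\tfrac74w_1(D-w_2)\le2w_1D+\tfrac13w_1w_2\le2w_1D+2w_0w_2.
\]

\smallskip\noindent\textit{Step 2: the remaining terms.}
Split the event $|J\cup K|\ge2$ according to whether $|J|$ is at least two, one, or zero. Since $1-1/m\ge\frac12$ for $m\ge2$, this gives $T_2(\ba)\le B+2\Gamma+p_0D$. Step 1 gives $9\Gamma^2\ge7Dp_0p_2$, and therefore
\[
9Q^2-7\,T_2(\ba)B\ \ge\ 2B^2+4B\Gamma+9\Gamma^2-7p_0DB\ \ge\ 4B\Gamma-7Dp_0(B-p_2).
\]
For $j\ge2$, the ratio $(j+1)p_{j+1}/p_j$ is at most the geometric mean of $p_1/p_0$ and $2p_2/p_1$, namely $\sqrt{2p_2/p_0}$. Summing over $j\ge2$ gives $p_0(B-p_2)\le\frac13B\sqrt{2p_0p_2}$. By Step 1 and $\sqrt D\ge D$,
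\[
9Q^2-7\,T_2(\ba)B\ \ge\ \bigl(4\gamma-\tfrac73\bigr)BD\sqrt{2p_0p_2}\ \ge\ 0.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:upper}
For scalars $0\le b\le a\le1$, we have $Q(a,b)^2\le2\,T_2(a)\,T_2(b)$.
\end{lemma}

\begin{proof}
Assume $a>0$ and let $x:=1-b/a$. Condition on there being $m+1\ge2$ nonzero labels. The event defining $Q$ then has probability $f_m:=1-x^m$, and at least two labels equal $2$ with probability $g_m:=1-x^m-m(1-x)x^m$. By AM--GM,
\[
2g_m-f_m^2=(1-x)\Bigl(\sum_{j=0}^{2m-1}x^j-2mx^m\Bigr)\ge0.
\]
Both events require at least two nonzero labels, which has probability $T_2(a)$. The Cauchy--Schwarz inequality now gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Under~\eqref{eq:match}, the two lemmas and Fact~\ref{fact:tw} give
\[
Q(\ba,\bb)^2\ \ge\ \tfrac79\,T_2(a)\,T_2(b)\ \ge\ \tfrac7{18}\,Q(a,b)^2.
\]
The guarantee follows from Fact~\ref{fact:reduction}.

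For tightness, take $k=2$, $q=1$, and $\ell=2$ in Section~\ref{sec:family}, and write $r:=n-2\ge1$. Consider the market with
\[
a_1=a_2=1,\qquad b_1=b_2=r\eta,\qquad a_i=b_i=2\eta\quad(i\ge3),
\]
where $\eta$ solves $T_2(\bb)=T_2(\eps)$. This market belongs to $\Pi_2(G)$. Since $e_2(\bb)=(7r^2-2r)\eta^2$, we have $(\eta/\eps)^2\to\binom n2/(7r^2-2r)$. In~\eqref{eq:Q} the set $K$ is always $\{1,2\}$, so
\[
Q(\ba,\bb)=\tfrac12\cdot2r\eta+\tfrac23\cdot2r\eta+O(\eta^2).
\]
By~\eqref{eq:family-rev}, the revenue of Myerson's auction on this market tends to
\[
2+\frac{7r}3\sqrt{\frac{\binom n2}{7r^2-2r}},
\]
which is $(\gamma+o(1))\,n$ as $n\to\infty$. By~\eqref{eq:family}, $\liminf_{\eps\to0}\cR_2(G)\ge n$. Hence both infima are at most $\gamma$.
\end{proof}

\subsection{Limits of the Second-Price Auction}

Let $\sigma_k:=\inf_{n,G}\cS_k(G)/\cR_k(G)$. Tang and Wang prove $\sigma_2\ge2-\sqrt2$. Their proof \cite[Section 5.3]{TW} bounds the optimal revenue of one consistent market. It therefore gives the same ratio against the weakly larger benchmark
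\[
\mathcal U_2(G):=\inf_{\bF\in\Pi_2(G)}\OPT(\bF).
\]

\begin{theorem}\label{thm:spa}
We have $\sigma_2\le0.61$, and $\frac12\le\sigma_k\le\frac12+\frac1{4k}$ for every $k\ge2$. Moreover,
\[
\inf_{n,G}\frac{\cS_2(G)}{\mathcal U_2(G)}=2-\sqrt2.
\]
\end{theorem}

\begin{proof}
The bound $\sigma_k\ge\frac12$ is a consequence of the known i.i.d.\ guarantee~\cite{CHMS,Hartline}, whose proof is short. If a fitted bidder passes a threshold $p$ with probability $x$, then $p\,T_1(x)\le\cS_k(G)$ by Fact~\ref{fact:tw}. As $T_1(x)\ge nx/(1+nx)$, this gives $px\le(x+1/n)\cS_k(G)$. Applying this to each bidder's critical bid in Myerson's auction and summing gives $\OPT(F^n)\le2\cS_k(G)$.

For the upper bounds, take $q=1$ and $\ell=n$ in Section~\ref{sec:family}. On $F^n$, a reserve of at most $\ell$ earns at most $\ell+HT_2(\eps)$, and a larger reserve earns at most $HT_1(\eps)$. Thus $\cS_k(G)\le n+O(\eps)$.

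\smallskip\noindent\textit{Step 1: lotteries that depend on the number of bids.}
Call a bid \emph{high} if it is at least $H$, and \emph{low} if it lies in $[\ell,H)$. Fix numbers $0\le z_m\le1/m$ such that
\[
V_m:=\sqrt{(1-z_{m+1})^2-m(z_m-z_{m+1})^2}
\]
is real for all $m\ge k$. If there are high bids, give the item to a uniformly random high bidder. Otherwise, if there are $m$ low bids, give it to each low bidder with probability $z_m$. This rule is monotone, and we charge the associated truthful payments. A low bidder pays $\ell$ if she wins. A sole high bidder with $m-1$ low rivals pays $H-(H-\ell)z_m\ge H(1-z_m)$. With several high bids, revenue is $H$. We claim that
\begin{equation}\label{eq:lottery}
\liminf_{\eps\to0}\cR_k(G)\ \ge\ (n-1)\inf_{m\ge k}\,(mz_m+V_m).
\end{equation}

Take any $\bF\in\Pi_k(G)$, with $a_i=\P[v_i\ge\ell]$ and $b_i=\P[v_i\ge H]$, and generate the high and low bids from the sets $J$ and $K$. Since $T_k(\ba)=1$, at least $k$ of the $a_i$ equal one, so $|K|\ge k$ surely. Let $p_0:=\P[J=\emptyset]$. Revenue is at least $H/2$ whenever there is a high bid. If $p_0<1-\sqrt\eps$, expected revenue is therefore at least $1/(2\sqrt\eps)$, which diverges.

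Otherwise, condition on $K$ and let $m=|K|$. Using $\P[J=\{i\}]\ge p_0b_i$ and then~\eqref{eq:aczel}, expected revenue is at least
\[
p_0\Bigl(\ell mz_m+H\sum_{i\in K}(1-z_m)b_i+H\sum_{i\notin K}(1-z_{m+1})b_i\Bigr)\ \ge\ p_0\Bigl(\ell mz_m+HV_m\sqrt{2e_2(\bb)}\Bigr).
\]
By the union bound and Fact~\ref{fact:tw}, $e_2(\bb)\ge T_2(\bb)\ge T_2(\eps)$. Since $H\sqrt{2T_2(\eps)}\to\sqrt{n(n-1)}\ge n-1$, this proves~\eqref{eq:lottery}.

\smallskip\noindent\textit{Step 2: general $k$.}
Take $z_m=1/m$. For $m\ge2$,
\[
V_m^2=\frac{m^3-1}{m(m+1)^2}\ \ge\ \Bigl(\frac{2m-1}{2m+1}\Bigr)^2,
\]
because cross-multiplication reduces this to $4m^3-2m^2-5m-1\ge0$. Hence $mz_m+V_m\ge4k/(2k+1)$ for $m\ge k$. Letting $\eps\to0$ and then $n\to\infty$ gives $\sigma_k\le(2k+1)/(4k)$.

\smallskip\noindent\textit{Step 3: a better lottery for $k=2$.}
Take $z_1=1$ and $z_m=2(m+1)/(3m^2)$ for $m\ge2$. This sometimes withholds the item when there are three or more low bids. We have $2z_2+V_2=1+\sqrt{1/2-(8/27)^2}>1.64$. For $m\ge3$,
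\[
m(z_m-z_{m+1})^2=\frac{4m}9\Bigl(\frac1{m(m+1)}+\frac{2m+1}{m^2(m+1)^2}\Bigr)^2
\]
is decreasing in $m$, so it is at most $3(19/216)^2<0.024$. Also $1-z_{m+1}\ge19/24$, so $(1-z_{m+1})+V_m\ge1$ and hence $V_m\ge1-z_{m+1}-0.024$. Since $mz_m-z_{m+1}\ge2/3$, we obtain $mz_m+V_m\ge5/3-0.024>1.64$. Thus $\sigma_2\le1/1.64<0.61$.

\smallskip\noindent\textit{Step 4: the single-market benchmark.}
A seller who knows $\bF\in\Pi_2(G)$ can select two bidders with $a_i=1$. She treats high bids as before. When there are none, she gives the item with probability $1/2$ to each selected bidder who bids low, and she rejects all other bids. A sole high bidder then pays at least $H/2$ if selected, and $H$ otherwise. The calculation of Step 1 applies with $mz_m$ replaced by $1$ and $V_m$ by $\sqrt{1-2(1/2)^2}=1/\sqrt2$. Hence $\liminf_{\eps\to0}\mathcal U_2(G)\ge(n-1)(1+1/\sqrt2)$. Letting $n\to\infty$ bounds the infimum in the theorem by $(1+1/\sqrt2)^{-1}=2-\sqrt2$. The reverse inequality is the result of~\cite{TW} recalled above.
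\end{proof}

\section{Conclusion and Open Questions}

The distribution of the $k$-th highest value suffices for optimal auction design in markets with up to about $k$ expected bidders above the reserve. In general, the unavoidable loss relative to the fitted optimum reaches $1/k-1/n+O(1/k^2)$, and Myerson's auction matches this bound. Three questions remain open.

\begin{itemize}
\item The ratio $\sigma_2$ lies in $[2-\sqrt2,\,0.61]$. By Theorem~\ref{thm:spa}, the lower bound cannot be improved by bounding the optimal revenue of one consistent market. Mixtures like that in Theorem~\ref{thm:loss} are a possible alternative.
\item Theorems~\ref{thm:guarantee} and~\ref{thm:threshold} place the end of guaranteed exact optimality between $k-2$ and $k+1$ expected bidders. Its precise location is unknown.
\item For each fixed $k\ge3$, the exact ratio of Myerson's auction is unknown. It would also be interesting to determine the second-order term in Theorem~\ref{thm:loss}.
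\end{itemize}

\begin{thebibliography}{99}

\bibitem{BCTYZ}
N.~Bachrach, Y.-C.~Chen, I.~Talgam-Cohen, X.~Yang, and W.~Zhang.
Revenue guarantee equivalence between dominant-strategy and Bayesian mechanisms.
arXiv:2610.29208, 2026.

\bibitem{CHMS}
S.~Chawla, J.~Hartline, D.~Malec, and B.~Sivan.
Multi-parameter mechanism design and sequential posted pricing.
In \emph{STOC}, 2010.

\bibitem{DW}
L.~D\"umbgen and J.~A.~Wellner.
The density ratio of Poisson binomial versus Poisson distributions.
\emph{Statistics \& Probability Letters}, 165, 2020. arXiv:1910.03444.

\bibitem{Hartline}
J.~Hartline.
\emph{Mechanism Design and Approximation}. Book manuscript.

\bibitem{Hoeffding}
W.~Hoeffding.
On the distribution of the number of successes in independent trials.
\emph{Annals of Mathematical Statistics}, 27:713--721, 1956.

\bibitem{JLTX}
Y.~Jin, P.~Lu, Z.~G.~Tang, and T.~Xiao.
Tight revenue gaps among simple mechanisms.
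\emph{SIAM Journal on Computing}, 49, 2020. arXiv:1804.00480.

\bibitem{Myerson}
R.~B.~Myerson.
Optimal auction design.
\emph{Mathematics of Operations Research}, 6:58--73, 1981.

\bibitem{RS}
T.~Roughgarden and O.~Schrijvers.
Ironing in the dark.
In \emph{EC}, 2016. arXiv:1511.06918.

\bibitem{TW}
Z.~G.~Tang and S.~Wang.
Robust mechanism design with anonymous information.
arXiv:2602.20429, 2026.

\bibitem{TzW}
C.~Tzamos and C.~A.~Wilkens.
The value of knowing your enemy.
arXiv:1411.1379, 2014.

\end{thebibliography}

\end{document}
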